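\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Staircase Schur forms of several matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Schur form exists for all collections of matrices associated with a directed graph only when the graph is a pseudoforest. We study which staircases of zeros can be obtained by unitary transformations for the remaining graphs. For any graph, any matrix sizes, and any staircase in each matrix, we give a necessary and sufficient condition for all complex collections to be reducible, and we show that it can be decided in deterministic polynomial time. We then solve two problems by explicit inequalities. First, we describe all block upper-triangular forms, with nonempty rectangular diagonal blocks, that exist for every $K\ge2$ complex $q\times p$ matrices under unitary equivalence, provided that $p^2+q^2\le Kpq$. This covers all square matrix polynomials. Second, we find the smallest attainable lower bandwidth of complex $n\times n$ matrices associated with a graph in which each vertex has $k\ge2$ incoming and $k$ outgoing edges. As an application, the smallest lower bandwidth to which all $n\times n$ matrix polynomials of a fixed degree $d\ge1$ can be unitarily reduced is determined exactly; it equals $\bigl(\frac{d-1}{d+1+\sqrt2}+o(1)\bigr)n$.
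\end{abstract}

\section{Introduction}

By Schur's theorem, every square complex matrix $A$ becomes upper-triangular after a unitary similarity $A\mapsto U^HAU$. Reductions of the same kind are available for matrix pencils and for the periodic eigenvalue problem \cite{BGV,GV}. Dmytryshyn \cite{Dm} treated them together as follows. Let $\Gamma$ be a finite directed graph, with loops and multiple edges allowed, and let an edge $a$ go from the vertex $s(a)$ to the vertex $t(a)$. Fix a size $n_v$ for each vertex $v$. A \emph{collection} $A=(A_a)$ consists of one complex $n_{t(a)}\times n_{s(a)}$ matrix for each edge, and it is transformed by
\begin{equation}\label{transf}
A_a\mapsto U_{t(a)}^HA_aU_{s(a)},\qquad U_v \text{ unitary}.
\end{equation}
He proved that all collections can be triangularized if and only if $\Gamma$ is a \emph{pseudoforest}, i.e., no connected component has more than one cycle. This excludes two matrices under similarity, as well as the coefficients of a quadratic matrix polynomial. It leaves the question of how close to a triangular form such collections can be brought.

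A \emph{staircase pattern} is given by integers
\[
0\le\lambda_a(1)\le\dots\le\lambda_a(n_{t(a)})\le n_{s(a)}
\]
for each edge $a$. A collection $T$ has this pattern if the first $\lambda_a(p)$ entries in row $p$ of $T_a$ are zero, for all $a$ and $p$. Triangular, block triangular, and Hessenberg forms are examples. So is the form with \emph{lower bandwidth} $b$, in which all entries below the $b$th subdiagonal vanish. We call a pattern \emph{attainable} if every collection can be reduced to it by \eqref{transf}. Comparing the number of zeros with the number of free parameters does not decide attainability.

\begin{example}\label{ex}
Let $\Gamma$ have two vertices and $K$ parallel edges, so that \eqref{transf} is simultaneous unitary equivalence.

(a) The Hessenberg form of three $5\times5$ matrices has $18$ zeros. They depend on two partial flags with $9$ complex parameters each. This form is attainable, see Corollary \ref{poly}.

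(b) A zero $3\times3$ block in each of two $4\times8$ matrices also gives $18$ zeros. They depend on a $3$-dimensional subspace of $\C^8$ and a line in $\C^4$, which is again $18$ parameters. This form is not attainable, since it makes the $8\times8$ matrix obtained by stacking the two matrices singular.
\end{example}

Much is known about block triangular forms with two diagonal blocks, i.e., about subrepresentations of general quiver representations. Schofield \cite{Sc} gave a recursive criterion for their existence, see also \cite{CB}. Reineke \cite{Re} showed that for $K$ matrices of size $q\times p$ with $p^2+q^2\le Kpq$ it reduces to one inequality. For more diagonal blocks, Fei \cite{Fe} characterized existence by the nonvanishing of a top Chern class, and by the vanishing of a generic extension group. These criteria are exact, but they leave a class or a generic rank to be computed for each pattern. For band forms, Pati \cite{Pa} proved that every $4\times4$ matrix is unitarily similar to a tridiagonal one, which is false for larger sizes \cite{FW,Lo}. This amounts to the Hessenberg form for the graph with two loops. Other zero patterns of a single matrix are studied in \cite{AD}.

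In this paper, we first characterize the attainable staircase patterns for every graph and show that they can be recognized in polynomial time (Theorem \ref{main}). The characterization turns an existence problem into linear inequalities between dimensions of subspaces, and this leads to explicit answers. Theorem \ref{balanced} gives such an answer for block triangular forms on any graph, under a restriction on the shapes of the diagonal blocks. Theorem \ref{kron} removes this restriction for $K\ge2$ matrices of size $q\times p$ under equivalence when $p^2+q^2\le Kpq$. It thus extends Reineke's criterion to any number of nonempty blocks. Theorem \ref{band} gives the smallest attainable lower bandwidth for $n\times n$ matrices on regular directed graphs, and in particular for any number of matrices under similarity. All our matrices are complex, and our proofs establish the existence of the forms without computing them.

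Throughout, a property holds for a \emph{general} element of a vector space if it holds on a nonempty Zariski open subset.

\section{Staircase form of collections of matrices}

In this section, the graph, the sizes, and the staircase pattern are arbitrary. Let $\cR$ be the space of all collections and $\cH$ the subspace of those that have the pattern. Let $\cH_N$ be obtained from $\cH$ by replacing each entry with an $N\times N$ block. When working with $\cH_N$, we write $E^v_i$ for the span of the first $Ni$ coordinate vectors of $\C^{Nn_v}$.

A \emph{subflag} $W$ of $T\in\cH_N$ consists of chains of subspaces $W^v_0\subset\dots\subset W^v_{n_v}$, not necessarily distinct, such that
\[
W^v_i\subset E^v_i\qquad\text{and}\qquad T_aW^{s(a)}_{\lambda_a(p)}\subset W^{t(a)}_{p-1}
\]
for all $v,i,a,p$. Put
\[
\chi(W)=\sum_v\sum_{i=0}^{n_v-1}\dim W^v_i-\sum_a\sum_{p=1}^{n_{t(a)}}\dim W^{s(a)}_{\lambda_a(p)} .
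\]
For $N=1$ and $W=E$, this is the number $\sum_v\binom{n_v}2$ of parameters minus the number of zeros.

\begin{theorem}\label{main}
The following are equivalent.
\begin{itemize}
\item[(i)] The pattern is attainable.
\item[(ii)] Every subflag $W$ of a general $T\in\cH$ satisfies $\chi(W)\ge0$.
\item[(iii)] For some $N$ and some $T\in\cH_N$, every subflag $W$ of $T$ satisfies $\chi(W)\ge0$.
\end{itemize}
Moreover, (i) can be decided deterministically in time polynomial in the number of edges and in $\sum_vn_v$.
\end{theorem}

\begin{remark}
The collection in (iii) may be very special. For the triangular pattern on $n\times n$ matrices, $n\ge2$, take all $T_a=I$. Then $W_i^{s(a)}\subset W_i^{t(a)}$ for $i<n$. In a pseudoforest, the edges can be assigned injectively to their endpoints, so $\chi\ge0$. If a component has more edges than vertices, then taking $W=E$ on it and $W=0$ elsewhere gives $\chi<0$ for every $T$. This recovers the theorem of \cite{Dm} for square complex matrices.
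\end{remark}

Let $\cM$ be the space of tuples $X=(X_v)$ of $n_v\times n_v$ matrices, and $\cB$ the subspace of upper-triangular tuples. Let $G$ and $B$ be their groups of invertible elements, acting on $\cR$ by $(gA)_a=g_{t(a)}A_ag_{s(a)}^{-1}$. A subscript $L,N$ on a space means that entries are replaced with $L\times N$ blocks. For $S\in\cH_L$ and $T\in\cH_N$, define
\[
\delta_{S,T}:\cM_{L,N}\to\cR_{L,N},\qquad X\mapsto(S_aX_{s(a)}-X_{t(a)}T_a).
\]
Call the pair $(S,T)$ \emph{transversal} if $\operatorname{im}\delta_{S,T}+\cH_{L,N}=\cR_{L,N}$. This is a Zariski open condition. It is preserved when $S$ and $T$ are changed, independently, by invertible block upper-triangular transformations.

Part (a) of the next lemma is the usual tangent space criterion, cf.\ \cite{Fe}. Part (b) allows the two copies of $T$ in it to be chosen independently, even with different block sizes. For two diagonal blocks this is contained in \cite{Sc}, and it is related to the saturation theorem of \cite{DW}. Our proof counts pairs of flags by their relative position, as is done for the Steinberg variety.

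\begin{lemma}\label{decouple}
(a) The pattern is attainable if and only if $(T,T)$ is transversal for a general $T\in\cH$.

(b) If a transversal pair $(S,T)\in\cH_L\times\cH_N$ exists for some $L$ and $N$, then the pattern is attainable.
\end{lemma}

\begin{proof}
The set $Y=\{(gB,A):g^{-1}A\in\cH\}$ is a vector bundle over the projective variety $G/B$. Its image $Z$ in $\cR$ is therefore Zariski closed. By the $QR$ decomposition, $Z$ is the set of collections that can be reduced to the pattern by \eqref{transf}. Hence the pattern is attainable if and only if the action map $G\times\cH\to\cR$ is dominant. Its differential at $(I,T)$ has image $\operatorname{im}\delta_{T,T}+\cH$, which proves (a).

For (b), suppose that $Z\ne\cR$. Every fibre of $Y\to Z$ then has dimension at least
\[
\dim Y-\dim Z>\dim\cM/\cB-\dim\cR/\cH .
\]
For a tuple $\pi$ of permutation matrices, let $Y_\pi$ consist of the points $(gB,A)\in Y$ with $A\in\cH$ and $g\in B\pi B$. Write $\cB'=\pi\cB\pi^{-1}$ and $\cH'=\pi\cH$. Then $Y_\pi$ is a vector bundle with fibre $\cH\cap\cH'$ over a cell of dimension $\dim\cB/(\cB\cap\cB')$. By the Bruhat decomposition, the finitely many $Y_\pi$ cover the fibres over $\cH$. So for some $\pi$ the projection $Y_\pi\to\cH$ is dominant and
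\[
\dim\cB/(\cB\cap\cB')-\dim\cH/(\cH\cap\cH')>\dim\cM/\cB-\dim\cR/\cH .
\]
Equivalently,
\begin{equation}\label{deficit}
\dim\cM/(\cB+\cB')<\dim\cR/(\cH+\cH').
\end{equation}

Dominance means that $B(\cH\cap\cH')$ is dense in $\cH$. Thus $\delta_{A,A}(\cB)+(\cH\cap\cH')=\cH$ for some $A\in\cH\cap\cH'$. The same equality holds for $A\otimes I_N$ and the spaces with $N\times N$ blocks. Consequently, for every $N$, a general element of $\cH_N$ can be moved into $(\cH\cap\cH')_{N,N}$ by a block upper-triangular transformation.

If transversal pairs exist, we can therefore find one with $S\in(\cH\cap\cH')_{L,L}$ and $T\in(\cH\cap\cH')_{N,N}$. For this pair, $\delta_{S,T}$ maps $\cB_{L,N}$ into $\cH_{L,N}$ and $\cB'_{L,N}$ into $\cH'_{L,N}$. It induces a surjection
\[
\cM_{L,N}/(\cB+\cB')_{L,N}\to\cR_{L,N}/(\cH+\cH')_{L,N},
\]
which contradicts \eqref{deficit}.
\end{proof}

We use two known results on matrices in noncommuting variables.
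\begin{itemize}
\item[(R1)] Let $\cL$ be a linear space of maps $\cD\to\cD'$ between finite-dimensional complex spaces. If $\dim\cL\cD_0\ge\dim\cD_0$ for every subspace $\cD_0\subset\cD$, then $\C^{L\times L}\otimes\cL$ contains an injective map for some $L$ \cite{FR,IQS}. Here $\cL\cD_0$ is the span of all the images of $\cD_0$.
\item[(R2)] Consider a square matrix of linear forms, with rational coefficients, in two groups of variables $s_i$ and $t_j$. One can decide in deterministic polynomial time whether some substitution $s_i\mapsto S_i\otimes I_N$, $t_j\mapsto I_L\otimes T_j$, with $L$ and $N$ arbitrary, makes it nonsingular. This is the case of two groups in \cite{ACM}, where the condition is phrased as invertibility over the skew field of \cite{KVV}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $T\in\cH_N$ and put
\[
\cD=\bigoplus_{a,p}E^{s(a)}_{\lambda_a(p)},\qquad \cD'=\bigoplus_v\bigoplus_{q=1}^{n_v}E^v_{q-1}.
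\]
For $q>\lambda_a(p)$, let $\iota_{apq}:\cD\to\cD'$ include the summand $(a,p)$ into the summand $(s(a),q)$. For $q\ge p$, let $\mu_{apq}$ send the summand $(a,p)$ by $T_a$ into the summand $(t(a),q)$. Both maps vanish on the other summands. Let $\cL$ be the span of all these maps.

Take $S\in\cH_L$ and square block upper-triangular matrices $R_a$ with $L\times L$ blocks. Consider
\begin{equation}\label{RS}
X\mapsto(S_aX_{s(a)}-R_aX_{t(a)}T_a)
\end{equation}
as a map $\cM_{L,N}/\cB_{L,N}\to\cR_{L,N}/\cH_{L,N}$. Restricting block rows to the subspaces $E$ identifies these quotients with $\operatorname{Hom}(\cD',\C^L)$ and $\operatorname{Hom}(\cD,\C^L)$. The transpose of \eqref{RS} is then
\begin{equation}\label{transp}
\sum S_a[p,q]^\top\otimes\iota_{apq}-\sum R_a[p,q]^\top\otimes\mu_{apq},
\end{equation}
where $[p,q]$ denotes a block. Every element of $\C^{L\times L}\otimes\cL$ has this form.

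(i)$\Rightarrow$(ii). Let $T\in\cH$ be general, $S=T$, and $R_a=I$. By Lemma \ref{decouple}(a), the map \eqref{transp} is injective. For a subflag $W$ it sends $\bigoplus W^{s(a)}_{\lambda_a(p)}$ into $\bigoplus W^v_{q-1}$, so $\chi(W)\ge0$.

(ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i). We verify the hypothesis of (R1). Suppose that $\dim\cL\cD_0<\dim\cD_0$. Each generator of $\cL$ has its image in one summand, so $\cL\cD_0=\bigoplus W^v_{q-1}$ with $W^v_{q-1}\subset E^v_{q-1}$. These subspaces increase with $q$. Put $W^v_{n_v}=E^v_{n_v}$. The projection of $\cD_0$ to the summand $(a,p)$ lies in $W^{s(a)}_{\lambda_a(p)}$ and is mapped by $T_a$ into $W^{t(a)}_{p-1}$. Hence
\begin{equation}\label{relaxed}
\sum_{v,q}\dim W^v_{q-1}<\sum_{a,p}\dim\Bigl(W^{s(a)}_{\lambda_a(p)}\cap T_a^{-1}W^{t(a)}_{p-1}\Bigr),
\end{equation}
where $T_a^{-1}$ denotes the preimage.

If $W$ is not a subflag, choose $a$, $p$, and $y\in W^{s(a)}_{\lambda_a(p)}$ with $T_ay\notin W^{t(a)}_{p-1}$, taking $p$ as large as possible. Then $T_ay\in W^{t(a)}_p\cap E^{t(a)}_{p-1}$. Adjoining $T_ay$ to $W^{t(a)}_{p-1}$ thus gives chains inside $E$ again. The left side of \eqref{relaxed} grows by one and the right side by at least one. After finitely many such steps we reach a subflag that satisfies \eqref{relaxed}, contrary to (iii).

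By (R1), some map \eqref{transp} is injective. After a small perturbation, all $R_a$ are invertible. Then $(R_a^{-1}S_a)\in\cH_L$ forms a transversal pair with $T$, and Lemma \ref{decouple}(b) gives (i).

Finally, let $\Delta$ be the matrix of \eqref{RS} for $L=N=1$ and $R_a=I$, with the free entries of $S$ and $T$ as two groups of variables. For other $L$ and $N$, the matrix of this map arises from $\Delta$ by a substitution as in (R2). If $\Delta$ has more rows than columns, the pattern is not attainable. Otherwise, make $\Delta$ square by appending rows of new variables of the first group. If the pattern is attainable, a scalar substitution makes the result nonsingular, by Lemma \ref{decouple}(a). If any substitution makes it nonsingular, the pattern is attainable, by Lemma \ref{decouple}(b). So (R2) decides (i).
\end{proof}

\section{Block upper-triangularization}

In this section, we replace the subflags in Theorem \ref{main} with explicit inequalities. Split each size as $n_v=d_1(v)+\dots+d_r(v)$ with all $d_i(v)\ge1$, and put $D_i(v)=d_1(v)+\dots+d_i(v)$. We consider the pattern in which every $T_a$ is block upper-triangular, with diagonal blocks of sizes $d_i(t(a))\times d_i(s(a))$.

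\begin{theorem}\label{balanced}
Suppose that whenever exactly $K\ge1$ edges go from $u$ to $v$, we have
\[
d_i(u)^2+d_i(v)^2\le\max(K,2)\,d_i(u)d_i(v),\qquad i=1,\dots,r.
\]
Then the block upper-triangular form is attainable if and only if
\begin{equation}\label{hall}
\sum_{j=1}^r\Bigl(\sum_vd_j(v)D_{\varphi_v(j)}(v)-\sum_ad_j(t(a))D_{\varphi_{s(a)}(j)}(s(a))\Bigr)\ge0
\end{equation}
for all families of nondecreasing integer functions $\varphi_v$ with $0\le\varphi_v(j)<j$ and $\varphi_{s(a)}\le\varphi_{t(a)}$ for every edge $a$.
\end{theorem}

For $K$ matrices under equivalence, only the shape of the whole matrix needs to be restricted. For pairs $d=(p,q)$ and $d'=(p',q')$, write
\[
\langle d,d'\rangle=pp'+qq'-Kpq'.
\]

\begin{theorem}\label{kron}
Let $K\ge2$ and $p^2+q^2\le Kpq$. Let $(p,q)=d_1+\dots+d_r$, where the $d_i=(p_i,q_i)$ are pairs of positive integers. Every $K$ complex $q\times p$ matrices can be reduced by one unitary equivalence to block upper-triangular form with $q_i\times p_i$ diagonal blocks if and only if
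\begin{equation}\label{kronineq}
\sum_{j=1}^r\sum_{i=1}^{\varphi(j)}\langle d_i,d_j\rangle\ge0
\end{equation}
for every nondecreasing integer function $\varphi$ with $0\le\varphi(j)<j$.
\end{theorem}

\begin{remark}
Every staircase that is common to the $K$ matrices and has no zero row or column is of this type. The case $r=2$ is due to Reineke \cite[Proposition 3.4]{Re}. Example \ref{ex}(b) shows that the assumption $p^2+q^2\le Kpq$ cannot be dropped.
\end{remark}

For $K\ge2$, define $\tau\ge1$ by $\tau+1/\tau=K$. Then $p^2+q^2\le Kpq$ means that $1/\tau\le q/p\le\tau$. We say that matrices $T_1,\dots,T_K$ \emph{expand by} $\sigma$ if $\dim\sum_aT_aV\ge\sigma\dim V$ for every subspace $V$. This is a Zariski open condition, because Grassmannians are projective. The following dimension count is as in \cite{Re}.

\begin{lemma}\label{expand}
If $K\ge2$ and $q/p\ge1/\tau$, then $K$ general $q\times p$ matrices expand by $\sigma=\min(q/p,\tau)$.
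\end{lemma}

\begin{proof}
Let $y<\sigma x$. The tuples that map some $x$-dimensional subspace into some $y$-dimensional subspace form a closed set of codimension at least
\[
Kx(q-y)-x(p-x)-y(q-y)=x(q-y)\Bigl(K-\frac{p-x}{q-y}-\frac yx\Bigr).
\]
Since $q-y>\sigma(p-x)$, the last factor exceeds $K-1/\sigma-\sigma\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{balanced}]
Given $\varphi$, put $W^v_i=E^v_{D_{\varphi_v(j)}(v)}$ for $D_{j-1}(v)\le i<D_j(v)$, and $W^v_{n_v}=E^v_{n_v}$. This is a subflag of every $T\in\cH$, and $\chi(W)$ is the left side of \eqref{hall}. So \eqref{hall} is necessary.

Conversely, let $W$ be a subflag of $T\in\cH_N$, and put $V^v_j=W^v_{D_{j-1}(v)}$. Then $T_aV_j^{s(a)}\subset V_j^{t(a)}$ and
\begin{equation}\label{blocks}
\chi(W)\ge\sum_j\Bigl(\sum_vd_j(v)\dim V^v_j-\sum_ad_j(t(a))\dim V^{s(a)}_j\Bigr).
\end{equation}
So far we have not used the assumption on the block sizes. Now take $N=(\max_vn_v)!$ and a general $T$. We show that the right side of \eqref{blocks} is $N$ times an average of left sides of \eqref{hall}. The construction is of Harder--Narasimhan type.

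For $V\subset\C^{Nn_v}$, put $\nu_V(i)=\dim(V\cap E^v_{D_i(v)})/N$. For $0<\theta<1$, let $x_\theta(V)$ be the largest $i\in\{0,\dots,r\}$ that maximizes $\nu_V(i)-\theta D_i(v)$. As a function of $\theta$, this maximum is piecewise linear with derivative $-D_{x_\theta(V)}(v)$. It equals $\dim V/N$ at $\theta=0$ and vanishes at $\theta=1$. Hence
\[
\dim V=N\int_0^1D_{x_\theta(V)}(v)\,d\theta .
\]
It is therefore enough to show that the functions $\varphi_v(j)=x_\theta(V_j^v)$ satisfy the conditions of the theorem. We have $\varphi_v(j)<j$ because $V_j^v\subset E^v_{D_{j-1}(v)}$. If $V\subset V'$, then $\nu_{V'}-\nu_V$ is nondecreasing, so $x_\theta(V)\le x_\theta(V')$. Thus $\varphi_v$ is nondecreasing.

It remains to treat the $K\ge1$ edges from $u$ to $v$. Put $P_i=D_i(u)$ and $Q_i=D_i(v)$. Call $\alpha<\beta$ a \emph{chord} if the points $(P_i,Q_i)$, $\alpha\le i\le\beta$, lie on or above the segment joining the first and the last of them. Let $p=P_\beta-P_\alpha$ and $q=Q_\beta-Q_\alpha$. We claim that the $K$ submatrices formed by the block rows and columns $\alpha+1,\dots,\beta$ expand by $q/p$.

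Indeed, some $K$ matrices of size $q\times p$ expand by $q/p$. For $K\ge2$ this follows from Lemma \ref{expand}, since $1/\tau\le q/p\le\tau$. For $K=1$ we have $p=q$ and take the identity. The direct sum of $N$ copies of this tuple also expands by $q/p$, as one sees by filtering a subspace by the summands. Since $p$ divides $N$, its first $N(P_i-P_\alpha)$ columns are supported in the first $N(P_i-P_\alpha)q/p\le N(Q_i-Q_\alpha)$ rows. So it has the required pattern, and the claim follows because $T$ is general.

Now let these $K$ matrices map $V$ into $V'$, and suppose that $y=x_\theta(V')<x=x_\theta(V)$. Let $y=i_0<\dots<i_L=x$ index the vertices of the lower convex hull of the points $(P_i,Q_i)$, $y\le i\le x$. Consecutive indices form chords, with slopes $0<\sigma_1\le\dots\le\sigma_L$. Put $\sigma_0=0$. Applying the claim to the subquotients of $V$ and $V'$ and summing by parts, we get
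\begin{align*}
\nu_{V'}(x)-\nu_{V'}(y)&\ge\sum_l\sigma_l\bigl(\nu_V(i_l)-\nu_V(i_{l-1})\bigr)
=\sum_l(\sigma_l-\sigma_{l-1})\bigl(\nu_V(x)-\nu_V(i_{l-1})\bigr)\\
&\ge\theta\sum_l(\sigma_l-\sigma_{l-1})(P_x-P_{i_{l-1}})=\theta(Q_x-Q_y).
\end{align*}
The second inequality holds because $x$ is a maximizer for $V$. So $x$ is also a maximizer for $V'$, contrary to the definition of $y$. Hence $\varphi_u\le\varphi_v$. Thus $\chi(W)\ge0$, and Theorem \ref{main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kron}]
Inequality \eqref{kronineq} is \eqref{hall} with the same function at both vertices, so it is necessary. It also implies \eqref{hall}, because increasing the function at the target only increases the left side. We prove sufficiency by induction on $r$, the case $r=1$ being trivial. If all the slopes $q_i/p_i$ lie in $[1/\tau,\tau]$, then Theorem \ref{balanced} applies.

Suppose that some slope exceeds $\tau$, and let $d_i$ be the last pair with this property. If $i=r$, then $(p',q')=d_1+\dots+d_{r-1}$ has slope less than $\tau$, and
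\[
\langle(p',q'),d_r\rangle=p'q_r\Bigl(\frac{p_r}{q_r}+\frac{q'}{p'}-K\Bigr)<0,
\]
contrary to \eqref{kronineq}. So $i<r$. Merge $d_i$ and $d_{i+1}$ into one pair. The inequalities for the shorter list are among those for the original list. By induction, the coarser form is attainable.

To split the merged diagonal block, we need the two-block form $(d_i,d_{i+1})$ to be attainable. Take a collection in this form with a general first diagonal block. For a subflag $W$, let $x$ and $y$ be the dimensions of the subspaces $V_2$ at the source and at the target. Lemma \ref{expand} gives $y\ge\tau x$, and \eqref{blocks} gives
\[
\chi(W)\ge p_{i+1}x+q_{i+1}y-Kq_{i+1}x\ge q_{i+1}x\,(1/\tau+\tau-K)=0 .
\]
By Theorem \ref{main}, the block can be split. The transformations act only on its own rows and columns, so they preserve the other zeros.

Finally, a slope below $1/\tau$ becomes a slope above $\tau$ when we transpose the matrices and reverse the order of their rows and columns. This preserves the system \eqref{kronineq}, whose sums run over all sets of pairs $i<j$ that are closed under decreasing $i$ and increasing $j$.
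\end{proof}

\section{Band form of matrices associated with regular graphs}

In this section, all matrices are $n\times n$, and we require lower bandwidth $b$, where $0\le b<n$. Put $m=n-b-1$. For $0\le x,y\le m$, let
\[
z(x,y)=\sum_{i=m-y+1}^m\min(i,x)
\]
be the number of prescribed zeros of one matrix that lie in its first $x$ columns and last $y$ rows.

\begin{theorem}\label{band}
Let every vertex of $\Gamma$ have $k\ge2$ incoming and $k$ outgoing edges. Lower bandwidth $b$ is attainable if and only if
\begin{align}
km(m+1)&\le n(n-1)&&\text{when }k=2,3,\label{small}\\
xy+(k-2)z(x,y)&\le b(x+y)\quad\text{for all }0\le x,y\le m&&\text{when }k\ge4.\label{large}
\end{align}
\end{theorem}

\begin{remark}\label{asym}
For one vertex, this is the problem of $k$ matrices under unitary similarity. We have $z(x,y)=xy-\binom{\max(x+y-m,0)}2$. So for a fixed sum $x+y$, inequality \eqref{large} is strongest when $|x-y|\le1$. Optimizing over $x/m$ shows that, as $n\to\infty$, the smallest attainable $b/n$ tends to
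\[
1-\frac1{\sqrt k}\quad(k=2,3),\qquad 1-\frac1{k-1-\sqrt{(k-2)(k-3)/2}}\quad(k\ge4).
\]
\end{remark}

We need expanding tuples with a prescribed band. They are supplied by the next lemma, which passes from sets to subspaces in the spirit of \cite{Ba}.

\begin{lemma}\label{perm}
Let $P_1,\dots,P_K$ be $q\times p$ partial permutation matrices. Suppose that their ones can be given nonnegative weights whose total is $q$ in each column and $p$ in each row. Then $P_1,\dots,P_K$ expand by $q/p$.
\end{lemma}

\begin{proof}
The number $\ell_V(j)=\max\{|u_j|^2:u\in V,\ \|u\|\le1\}$ is the $j$th diagonal entry of the orthogonal projector onto $V$. Hence $\sum_j\ell_V(j)=\dim V$. Let $V'=\sum_aP_aV$. If some $P_a$ has a one in position $(l,j)$, then $\ell_{V'}(l)\ge\ell_V(j)$. Summing these inequalities with the weights gives $p\dim V'\ge q\dim V$.
\end{proof}

For one vertex with $k$ loops, a subflag is a chain $W_i\subset E_i$ with $T_aW_i\subset W_{i+b}$ for $i\le m$. We write
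\[
w_i=\dim W_i,\qquad w_i(x)=\dim(W_i\cap E_x),\qquad g_i=w_{i+b}-w_i .
\]
Note that $w_i(x)\ge w_x$ for $x\le i$. The function $\chi$ becomes
\[
\chi_1(W)=\sum_{i=m+1}^{m+b}w_i-(k-1)\sum_{i=1}^mw_i .
\]

\begin{lemma}\label{growth}
Let $k\ge2$ and $b\ge1$. Every subflag of $k$ general matrices with lower bandwidth $b$ satisfies the following for $1\le i\le m$, where all parameters are nonnegative integers:
\begin{itemize}
\item[(a)] $g_i\ge w_{i+b}(x+b)-w_i(x)$ if $x\le i$;
\item[(b)] $g_i\ge w_{i+b}(y)+w_i(x_2)+\dots+w_i(x_k)$ if $y+x_2+\dots+x_k\le b$;
\item[(c)] $g_i\ge w_y+\frac{b-y}x\,w_x$ if $1\le x\le i$ and $0\le b-y\le(k-2)x$;
\item[(d)] $g_i\ge\frac bx\,w_x$ if $x\le i$ and $b<x<2b$.
\end{itemize}
\end{lemma}

\begin{proof}
Each inequality follows from a Zariski open condition on $T$. It suffices to satisfy these conditions one at a time.

(a) If the $b$th subdiagonal of $T_1$ has no zeros, then $T_1$ embeds $W_i/(W_i\cap E_x)$ into $W_{i+b}/(W_{i+b}\cap E_{x+b})$.

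(b) It is enough that the map $E_i\oplus E_{x_2}\oplus\dots\oplus E_{x_k}\to\C^n/E_y$, $(u_a)\mapsto\sum T_au_a$, is injective. This holds when $T_1$ shifts the coordinates down by $b$ and $T_a$, $a\ge2$, shifts them down by $y+x_2+\dots+x_{a-1}$.

(c) Put $q=x+b-y$. Suppose that the induced maps $T_a:E_x\to E_{x+b}/E_y$ expand by $q/x$. Then $w_{i+b}(x+b)\ge w_y+(q/x)w_i(x)$, and (a) gives (c). To construct such maps, give position $(l,j)$ of a $q\times x$ array the weight equal to the length of
\[
\bigl((j-1)q,jq\bigr]\cap\bigl((l-1)x,lx\bigr].
\]
The column sums are $q$ and the row sums are $x$. Order the positions of positive weight as these intersections are ordered on the real line. The positions in any one row or column are consecutive, and there are at most $k$ of them because $x\le q\le(k-1)x$. Distributing the positions cyclically among $k$ matrices gives partial permutation matrices, to which Lemma \ref{perm} applies. They fit in the band, since $l\le\lceil jq/x\rceil\le j+b-y$.

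(d) In the same way, it suffices that the three maps $I,T_1,T_2:E_x\to E_{x+b}$ expand by $(x+b)/x$. Put $\rho=x-b$. Let $T_1$ be the shift by $b$. Let $T_2$ permute the first $b$ coordinates by $j\mapsto j'\equiv j+\rho\pmod b$ and vanish on the others. Use the following weights:
\[
\begin{array}{c|ccccc}
\text{position}&(j',j)&(j,j)&(j+b,j)&(j+b,j+b)&(j+2b,j+b)\\\hline
1\le j\le\rho&b-j&b+j&\rho&b&x\\
\rho<j\le b&b-j&j&x&&
\end{array}
\]
All column sums are $x+b$ and all row sums are $x$, so Lemma \ref{perm} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{band}]
The case $m=0$ is trivial, so let $m\ge1$. For every subflag on $\Gamma$ we have $\chi(W)=\sum_v\chi_1(W^v)$.

\emph{Necessity.} The subflag $W=E$ gives $km(m+1)\le n(n-1)$. For $k\ge4$ this forces $b\ge m$. For $1\le x,y\le m$, we then take $W_i=E_{\varphi(i)}$ at every vertex, where
\[
\varphi(i)=\begin{cases}0,&i\le m-y,\\ \min(i,x),&m-y<i\le m-y+b,\\ \min(i-b,x)+b,&i>m-y+b.\end{cases}
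\]
This is a subflag of every $T\in\cH$, with $\chi_1=x(b-y)+by-(k-2)z(x,y)$. Hence \eqref{large} is necessary.

\emph{Reduction to one vertex.} Suppose that all subflags of one tuple $T_1,\dots,T_k$ have $\chi_1\ge0$. By K\"onig's theorem, the edges of $\Gamma$ split into $k$ families $v\to\gamma_a(v)$, where the $\gamma_a$ are permutations of the vertices. Put $T_a$ on each edge of the $a$th family.

Let $\Pi$ be the group generated by the $\gamma_a$. Consider the families $(V^\gamma)_{\gamma\in\Pi}$ of chains inside $E$ with $T_aV^\gamma_i\subset V^{\gamma_a\gamma}_{i+b}$ for $i\le m$. They are closed under sums and intersections, and the function $\psi(V)=\sum_\gamma\chi_1(V^\gamma)$ satisfies
\[
\psi(V+V')+\psi(V\cap V')=\psi(V)+\psi(V').
\]
So $\psi$ has a unique largest minimizer. This minimizer is invariant under right translations of $\Pi$, and hence does not depend on $\gamma$. It is therefore a subflag of $T_1,\dots,T_k$, which shows that $\psi\ge0$. Given a subflag $W$ on $\Gamma$, apply this to $V^\gamma=W^{\gamma(v)}$ and sum over $v$. We obtain $|\Pi|\chi(W)\ge0$.

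By Theorem \ref{main}, it remains to find such a tuple. Both \eqref{small} and \eqref{large} imply $b\ge1$, so Lemma \ref{growth} is available.

\emph{The case $k\ge4$.} Let $T$ be general and $\kappa=k-2$. Taking $x=y=m$ in \eqref{large} gives $b>m$. Put $g_i=w_{i+b}$ for $m-b<i\le0$, and $\xi(t)=\max(\lceil t/\kappa\rceil,0)$ for real $t$. Then
\[
\chi_1(W)=\sum_{i=m-b+1}^mg_i-\int_0^{\kappa m}w_{\xi(t)}\,dt .
\]
We cover the interval of integration from both ends. For $m-b<i\le m$, let $y_i=\xi(\kappa m-b+m-i+1)$. These are the values of $\xi$ on the $b$ unit intervals that make up $(\kappa m-b,\kappa m]$, taken from right to left. Thus $0\le y_i\le m$ and $y_{i-1}-y_i\in\{0,1\}$. For $i\le0$ we have $g_i\ge w_{y_i}$. So it suffices to find $0=t_0\le\dots\le t_m\le\kappa m$ such that $t_m\ge\kappa m-b$ and
\begin{equation}\label{cover}
g_i\ge w_{y_i}+\int_{t_{i-1}}^{t_i}w_{\xi(t)}\,dt,\qquad i=1,\dots,m.
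\end{equation}

The numbers $\kappa i+y_i$ increase with $i$. Let $l$ be the number of $i\in\{1,\dots,m\}$ with $\kappa i+y_i\le b$. For $i\le l$ put $t_i=\kappa i$. Then \eqref{cover} follows from Lemma \ref{growth}(b), with $\kappa$ of the $x_a$ equal to $i$ and the remaining one equal to $0$. For $i>l$ define $t_i$ by
\[
\int_{t_{i-1}}^{t_i}\xi(t)\,dt=b-y_i,
\]
and put $x_i=\lfloor t_{i-1}/\kappa\rfloor+1$. We claim that $b-y_i\le\kappa x_i$. This holds for $i=l+1$. At a first failure $i$ we would have $x_i=x_{i-1}$ and $b-y_{i-1}=\kappa x_i$. But then $t_{i-2}$ and $t_{i-1}$ both lie in $[\kappa(x_i-1),\kappa x_i)$, and the integral of $\xi$ between them is less than $\kappa x_i$. This proves the claim.

It follows that $t_i-t_{i-1}\le\kappa$, so $t_i\le\kappa i$ and $x_i\le\xi(t)\le i$ on $(t_{i-1},t_i]$. On this interval, Lemma \ref{growth}(c) gives $(g_i-w_{y_i})\xi(t)\ge(b-y_i)w_{\xi(t)}$. Integration yields \eqref{cover}.

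Suppose that $t_m<\kappa m-b$. Then $l<m$. Put $y=m-l$ and $x=\xi(\kappa m-b+y)$. We have
\[
\int_{\kappa l}^{\kappa m-b+y}\xi(t)\,dt>\sum_{i>l}(b-y_i)+\sum_{i>l}y_i=by,
\]
and therefore $\kappa z(x,y)=\int_{\kappa l}^{\kappa m}\min(\xi(t),x)\,dt>by+(b-y)x$. This contradicts \eqref{large}.

\emph{The cases $k=2,3$.} We may assume that $n$ is the largest size that satisfies \eqref{small} for the given $b$. Indeed, a subflag $W'$ of the leading $(n-e)\times(n-e)$ submatrices of $T$ gives a subflag $W_i=W'_{i-e}$ of $T$, with $W_i=0$ for $i\le e$, and $\chi_1$ is unchanged. Let $T$ be general and write $m=b+h$. Then $h\ge0$, condition \eqref{small} reads
\begin{equation}\label{hcond}
\binom{h+1}2+(k-2)\binom{m+1}2\le b^2,
\end{equation}
and
\[
\chi_1(W)=\sum_{i=h+1}^mg_i-\sum_{x=1}^hw_x-(k-2)\sum_{x=1}^mw_x .
\]

Let $k=2$. The largest $h$ in \eqref{hcond} satisfies $b\le h<2b$. Put $C=\min_{h<i\le m}g_i$. Lemma \ref{growth}(b) gives $w_x+w_{b-x}\le C$ for $0\le x\le b$, and Lemma \ref{growth}(d) gives $w_x\le Cx/b$ for $b<x\le h$. Hence $\sum_{x\le h}w_x\le\frac Cb\binom{h+1}2\le Cb$, so $\chi_1(W)\ge0$.

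Let $k=3$. Now \eqref{hcond} says that $2h(h+1)\le b(b-2h-1)$, so $2h<b$. Also $b\le4h+3$, since otherwise $h+1$ would satisfy this inequality too. Put
\[
C=\min_{2h<i\le m}g_i,\qquad f(x)=w_{\max(x,2h+1)}(x)\ge w_x\quad(0\le x\le b).
\]
If three nonnegative integers add up to $b$, the two smaller ones are at most $2h+1$. Lemma \ref{growth}(b), with the largest one as $y$, shows that the three values of $f$ add up to at most $C$. Thus $\tilde f(x)=f(x)-Cx/b$ satisfies
\begin{equation}\label{triple}
\tilde f(0)=0,\qquad \tilde f(x)+\tilde f(x')+\tilde f(x'')\le0\quad\text{if }x+x'+x''=b .
\end{equation}
Put $F(c)=\sum_{x=0}^c\tilde f(x)$, with $F(-1)=0$. Lemma \ref{growth}(a) gives $g_{h+x}\ge w_{b+x}-f(x)$ for $1\le x\le h$. Together with \eqref{hcond}, this yields
\[
\chi_1(W)\ge(b-h)C-2\sum_{x=1}^hf(x)-\sum_{x=1}^bf(x)\ge-2F(h)-F(b).
\]
Let $c$ be the smallest maximizer of $F$ on $\{0,\dots,b\}$. If $c=0$, then $F\le0$ and we are done. Let $c\ge1$. By \eqref{triple}, $\tilde f(x)+\tilde f(b-x)\le0$. If $2c\ge b$, this gives $F(b-c-1)\ge F(c)$, contrary to the choice of $c$. So $2c<b$.

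Choose $\theta$ uniformly in $[0,1]$. Given $\theta$, let $x$ and $x'$ be independent binomial variables with parameters $c$ and $\theta$. By the beta integral, $x$ and $x'$ are uniform on $\{0,\dots,c\}$, and $x+x'$ is uniform on $\{0,\dots,2c\}$. Averaging \eqref{triple} gives
\[
\frac{2F(c)}{c+1}+\frac{F(b)-F(b-2c-1)}{2c+1}\le0 .
\]
Since $2(2c+1)\ge3(c+1)$ and $F(c)\ge0$, we obtain
\[
F(b)\le F(b-2c-1)-3F(c)\le-2F(c)\le-2F(h).
\]
Hence $\chi_1(W)\ge0$.
\end{proof}

\section{Applications and future work}

We return to two problems discussed in \cite{Dm}. Their graphs are in general not pseudoforests, and our results give the narrowest band that can replace the Schur form.

\medskip
\noindent{\bf Band form of matrix polynomials}.
Let $P(\lambda)=\lambda^dA_d+\dots+\lambda A_1+A_0$ have complex $n\times n$ coefficients, where $d\ge1$. Theorem \ref{kron} with $K=d+1$ lists the staircase forms of $U_2^HP(\lambda)U_1$ that always exist. For band forms the list is short.

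\begin{corollary}\label{poly}
Let $0\le b<n$ and $m=n-b-1$. Every complex $n\times n$ matrix polynomial of degree at most $d$ is unitarily equivalent to one with lower bandwidth $b$ if and only if
\[
(d-1)\,z(x,y)\le b(x+y)\qquad\text{for all }0\le x,y\le m .
\]
For a fixed $d\ge1$, the smallest such $b$ is $\bigl(\frac{d-1}{d+1+\sqrt2}+o(1)\bigr)n$ as $n\to\infty$.
\end{corollary}

\begin{proof}
For $m\ge1$, the band is the block form with $r=m+1$ and
\[
d_1=(1,b+1),\qquad d_2=\dots=d_m=(1,1),\qquad d_r=(b+1,1).
\]
For $i<j$, the value $\langle d_i,d_j\rangle$ is $1-d$, plus $b$ if $i=1$, plus $b$ if $j=r$. Suppose that a sum \eqref{kronineq} has $x$ terms with $j=r$ and $y$ terms with $i=1$. Then it has at most $z(x,y)$ terms, and this bound is attained for all $1\le x,y\le m$. This proves the criterion. The maximum of $z(x,y)/(x+y)$ is $(1-1/\sqrt2+o(1))m$, reached near $x=y=m/\sqrt2$. Together with $n=b+m+1$, this gives the asymptotic formula.
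\end{proof}

For example, all quadratic $n\times n$ matrix polynomials are unitarily equivalent to Hessenberg ones exactly when $n\le5$. For large $n$ they need about $0.227n$ subdiagonals.

Unlike the existence of the Schur form, the bandwidth depends on the directions of the edges. Four parallel edges between two vertices require $b\approx0.369n$. If two of them are reversed, Theorem \ref{band} gives $b\approx0.293n$.

\medskip
\noindent{\bf Cross-correlation matrices}.
Consider $k\ge2$ complex signals of the same dimension $n$, with cross-correlation matrices $S^{[i,j]}=(S^{[j,i]})^H$. Unitary changes of bases act by $S^{[i,j]}\mapsto U_i^HS^{[i,j]}U_j$. The graph is the complete directed graph with loops, so Theorem \ref{band} applies. Whenever its condition holds, all $k^2$ matrices can be given lower bandwidth $b$, and hence also upper bandwidth $b$. No smaller $b$ works for all such data. Indeed, the reducible collections form a Zariski closed set, while the positive definite block matrices $[S^{[i,j]}]$ are Zariski dense among all collections.

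\medskip
\noindent{\bf Open problems}.
Theorem \ref{main} decides whether a staircase form exists, and a numerical method for computing the transformations is still needed. We do not know a closed formula for the smallest bandwidth on an arbitrary graph. Finally, real matrices under orthogonal transformations require a separate study, since already two real symmetric $4\times4$ matrices need not have a simultaneous tridiagonal form \cite{DD}.

\end{document}
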